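# Sharp and Dimension-Free Convergence of Picard Iterated Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent distribution of an autoencoder can be moved to a Gaussian along the Wasserstein gradient flow (WGF) of a smoothed KL divergence. Narayanan et al. (2026) learn this flow by semi-implicit Picard iteration. They show that, in dimension $d$ and over a time horizon $T$, the error decays geometrically after a burn-in of $O(dT^2)$ iterations. We prove that, at every fixed smoothing level, the optimal burn-in is $\Theta(\sqrt d\,T+T^2)$. A spherical code at its decoding threshold forces the first term, and a two-point distribution forces the second. We then show that both obstructions disappear if each iteration freezes only the law of the previous trajectory. This variant also learns one score function per iteration. It converges at a dimension-free rate, reaches uniform $L^2$ error $\delta$ in $O(T+\log(d/\delta))$ iterations, and tolerates learning errors with dimension-free constants. The only assumption on the initial distribution is a finite second moment.

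## 1 Introduction

The Picard-Corrected VAE (PC-VAE) of Narayanan et al. (2026) turns a pre-trained autoencoder into a one-step generator by transporting its latents to a standard Gaussian. The transport solves a mean field ODE. It is learned in rounds, each of which fits a smoothed score to the current trajectories and then updates them. Since every round trains a score network, the number of rounds is a natural measure of cost.

The central guarantee for this method (their Theorem 2) gives error $\delta$ after $O(dT^2+\log(1/\delta))$ rounds. It has no accompanying lower bound, which leaves the following question.

> How many rounds does Picard iteration need for the smoothed KL flow, and must this number grow polynomially with the dimension?

Our answer rests on separating two ways in which the velocity field varies.

a) Its dependence on the *position* of a particle can be stiff. The local Lipschitz constant can be of order $\sqrt d$ for typical particles, and of order $\sqrt{\log(1/p)}$ for an atom of mass $p$. An iteration that freezes the position then overshoots in alternating directions.

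b) Its dependence on the *law* enters the error only through relative entropies between Gaussian convolutions. These are controlled by $L^2$ distances, with no dimension factor.

We prove the following results, which Table 1 summarizes.

- The burn-in of the unmodified iteration is $O(\sqrt d\,T+T^2)$. For an empirical distribution on $N$ points it is $O(T\sqrt{\log 2N})$ in every dimension (Theorem 1).
- The order $\sqrt d\,T+T^2$ is optimal, jointly in $d$ and $T$, at every fixed smoothing level (Theorem 2).
- A *state-implicit* iteration converges geometrically after $O(T)$ rounds, at a dimension-free rate, and is stable under learning errors (Theorem 3).

**Table 1:** Rounds sufficient for uniform $L^2$ error $\delta\le 1/2$, for fixed smoothing and $T\ge1$.

| Iteration | Rounds | Reference |
|---|---|---|
| Semi-implicit | $O(dT^2+\log(1/\delta))$ | Narayanan et al. (2026) |
| Semi-implicit | $O(\sqrt d\,T+T^2+\log(1/\delta))$, with optimal burn-in | Theorems 1 and 2 |
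| State-implicit | $O(T+\log(d/\delta))$ | Theorem 3 |

## 2 Related Works

**Smoothed KL flows.** The flow and its semi-implicit iteration are due to Narayanan et al. (2026). Our Theorem 1 uses their interpolation formula and their sequence of moment exponents, with a sharper Jacobian estimate. Theorems 2 and 3 need different arguments. They also prove stability under learning errors, with a modulus that depends on $d$. Related regularized entropies appear in blob methods (Carrillo et al., 2019).

**Picard iteration.** Picard iteration is used to parallelize diffusion sampling (Shih et al., 2023; Chen et al., 2024; Zhou & Sugiyama, 2024), typically under Lipschitz assumptions on a fixed score. Kou & Wang (2026) give round lower bounds for diffusion sampling with approximate scores. In our setting the score changes with the iterate, and the lower bounds hold with exact scores. Li et al. (2023) learn probability flows through a related fixed point formulation.

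Freezing only the law is the classical way to construct McKean–Vlasov processes with Lipschitz coefficients (Sznitman, 1991). Our contribution to that scheme is a dimension-free analysis for a field with no uniform Lipschitz constant. It uses the variational formula for mutual information that underlies Blahut's algorithm (Blahut, 1972; see Li et al., 2025, for a Wasserstein version). Estimates related to our Lemmas A.1 and A.3 appear in Polyanskiy & Wu (2016).

**Threshold phenomena.** Tillich & Zémor (2004) used Gaussian isoperimetry to show that codes of large distance have sharp decoding thresholds. We adapt their idea to the slope of the minimum mean-square error (MMSE). Our two-point example uses the all-or-nothing transition of a sparse Bernoulli variable (Reeves et al., 2019). Picard iterates that alternate around a solution go back to Müller (1927).

## 3 Background and Motivation

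Fix $\epsilon\in(0,1)$ and put $a=1-\epsilon$ and $\sigma^2=1-a^2$. Throughout, $Z\sim\mathcal N(0,I_d)$ is independent of all other variables. Let $p_\epsilon$ be the law of $a\mathbf x+\sigma Z$ for $\mathbf x\sim p$. The WGF of $D_{\rm KL}(p_\epsilon\|\mathcal N(0,I))$ is

$$\dot{\mathbf x}_t=-a^2\mathbf x_t-a\,\mathbb E_Z[\nabla\log p_{t,\epsilon}(a\mathbf x_t+\sigma Z)],\qquad p_t=\mathrm{Law}(\mathbf x_t),\quad t\in[0,T]. \tag{1}$$

**Normalization.** We rescale so that the noise has unit variance:

$$s=\frac{a^2t}{\sigma^2},\qquad \tau=\frac{a^2T}{\sigma^2},\qquad U_s=\frac a\sigma\mathbf x_t,\qquad \xi=U_0,\qquad \kappa=\sigma^2 .$$

For a square-integrable random vector $X$, let $\rho_X$ be the density of $X+Z$, and define

$$\Lambda_X(u)=-\mathbb E\log\rho_X(u+Z),\qquad g_X=\nabla\Lambda_X,\qquad G(X)=g_X(X).$$

The functions $\rho_X,\Lambda_X,g_X$ depend only on the law of $X$. Equation (1) becomes

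$$\dot U_s=-\kappa U_s+G(U_s),\qquad U_0=\xi,\quad s\in[0,\tau]. \tag{2}$$

We write $|\cdot|$ for the Euclidean norm and $\|X\|_r=\mathbb E[|X|^r]^{1/r}$. A *trajectory* is a continuous process $V$ with $\|V\|_*:=\mathbb E[\sup_{s\le\tau}|V_s|^2]^{1/2}<\infty$. Multiplying an error by $\sigma/a$ returns it to the units of (1).

**Semi-implicit Picard iteration.** PC-VAE starts from $U^0_s\equiv\xi$ and sets $U^{n+1}=\mathcal TU^n$, where

$$(\mathcal TV)_s=e^{-\kappa s}\xi+\int_0^se^{-\kappa(s-v)}G(V_v)\,dv. \tag{3}$$

Define the *burn-in* $n_*(d,\tau,\epsilon)$ as the least integer $n_0\ge1$ such that

$$\|U^n-U\|_*\le2\cdot2^{-n}\qquad\text{for all }n\ge n_0\text{ and all }\xi\in L^2. \tag{4}$$

In these units, Theorem 2 of Narayanan et al. (2026) states that $n_*\le\lceil32e^2d\tau^2\rceil$.

## 4 State-Implicit Picard Iteration

### 4.1 Mathematical Formulation

The update (3) evaluates the learned field $g_{U^n_s}$ at the old position $U^n_s$. The state-implicit update evaluates it at the new position:

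$$\dot V^{n+1}_s=-\kappa V^{n+1}_s+g_{V^n_s}(V^{n+1}_s)+\mathbf r^{n+1}_s,\qquad V^{n+1}_0=\xi. \tag{5}$$

The exact iteration has $\mathbf r^{n+1}=0$. The residual accounts for errors in both the score and the trajectory fit.

### 4.2 Algorithm Details

The score estimation and decoder phases of PC-VAE are unchanged. In the trajectory phase, the frozen score network receives the trainable trajectory as input, in place of its frozen copy. The inner product of two residuals computed with independent noises is an unbiased estimate of the squared fitting error.

Each round thus learns one time-dependent score and then solves an ODE in which particles do not interact. Unlike (3), this ODE is nonlinear, and it queries the score along the new trajectory.

## 5 Main Theoretical Results

We begin with the upper bound for the unmodified iteration, proved in Appendix B.

**Theorem 1.** *Let $\xi\in L^2$. Then (2) has a unique solution among trajectories, and for all $n\ge1$,*

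$$\|U^n-U\|_*\le\frac{\big(2\tau\sqrt{d+2n}\big)^n}{n!}. \tag{6}$$

*In particular, $\|U^n-U\|_*\le2^{-n}$ whenever $n\ge4e\sqrt d\,\tau+32e^2\tau^2$. If $\xi$ is uniform on $N$ points, then also $\|U^n-U\|_*\le(4\tau\sqrt{\log2N})^n/n!$.*

**Proof Sketch of Theorem 1:** Gaussian integration by parts bounds the Jacobian of $g_X$ by a conditional second moment of the score. Its $L^k$ norm is therefore at most $\sqrt{d+k}$, where the earlier analysis had $\sqrt{dk}$. We apply this estimate with $k=2n$ at each step of the iteration. □

The next result, proved in Appendix C, shows that both terms in the burn-in are necessary.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $c>0$ and $k_0$ such that the following hold for $\tau\ge1$.*

*(a) If $d\ge k_0$ and $\tau\le\sqrt d$, there is a $\xi$, uniform on at most $e^d$ points of a sphere of radius at most $2\sqrt d/\kappa$, such that*

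$$\sup_{s\le\tau}W_2\big(\mathrm{Law}(U^n_s),\mathrm{Law}(U_s)\big)\ge c\sqrt d\qquad\text{for all }1\le n\le c\sqrt d\,\tau .$$

*(b) If $d\ge1$ and $k_0\le n\le c\tau^2$, there is a $\xi$ taking two values such that $\|U^n-U\|_*\ge2e^{-n/4}$.*

*Consequently, for all $d\ge1$ and $\tau\ge1$, with constants depending only on $\epsilon$,*

$$n_*(d,\tau,\epsilon)=\Theta\big(\sqrt d\,\tau+\tau^2\big).$$

**Proof Sketch of Theorem 2:** We find random vectors $\zeta$ for which $G(\lambda\zeta)=\lambda M(\lambda)\zeta$, exactly or up to an exponentially small error. Here $M$ is the normalized MMSE of $\zeta$ given $\lambda\zeta+Z$. The dynamics then reduce to a scalar equation for $\lambda$. If $M$ crosses the level $\kappa$ with slope at most $-S$, the scalar errors alternate in sign, and $n$ rounds are accurate only up to time $O(n/S)$. A code with exponentially many words gives $S\asymp\sqrt d$. An atom of mass about $e^{-n/2}$ gives $S\asymp\sqrt n$. □

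By (3) and Lemma A.2, one round always achieves $\|U^1_s-U_s\|_2\le2\sqrt d/\kappa$. Part (a) says that order $\sqrt d\,\tau$ further rounds may improve on this by only a constant factor.

Our last result, proved in Appendix D, shows that the state-implicit iteration avoids both lower bounds.

**Theorem 3.** *Let $\xi\in L^2$, let $V^0$ be any trajectory, and put $\Delta=\sup_{s\le\tau}\|V^0_s-U_s\|_2$. The exact iteration (5) is well defined. More generally, let $V^1,V^2,\dots$ be absolutely continuous trajectories satisfying (5), with $\int_0^\tau\|\mathbf r^n_s\|_2^2\,ds\le\eta^2$ for all $n\ge1$. Then for all $n\ge0$,*

$$\sup_{s\le\tau}\|V^n_s-U_s\|_2\le\Delta_n:=e^{7\tau}\big(2^{-n}\Delta+2\eta\big), \tag{7}$$

$$\|V^{n+1}-U\|_*^2\le\tau\big(8\Delta_n+9\Delta_n^2\big)+\eta^2. \tag{8}$$

*The choice $V^0_s=e^{-\kappa s}\xi$ gives $\Delta\le\tau\sqrt d$. With this choice, the exact iteration has $\|V^n-U\|_*\le\delta$ after $O(\tau+\log(d/\delta))$ rounds, for $\delta\le1/2$, with an absolute implied constant.*

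**Proof Sketch of Theorem 3:** Every potential $\Lambda_X$ has Hessian at most $I$. This bounds the growth of $|V^{n+1}_s-U_s|^2$ by a multiple of itself plus three differences of potentials. The expectation of each difference is a relative entropy. Two have a favorable sign, and the third is at most $\frac12\|V^{n+1}_s-V^n_s\|_2^2$. Grönwall's inequality gives (7), and Pinsker's inequality gives (8). □

The dimension enters (7) and (8) only through the initial error $\Delta$. Remark D.1 shows that a burn-in linear in $\tau$ is necessary in (7).

## 6 Conclusions

Semi-implicit Picard iteration for the smoothed KL flow has worst-case burn-in $\Theta(\sqrt d\,T+T^2)$. Both terms come from freezing particle positions. When only the law is frozen, $O(T+\log(d/\delta))$ rounds of score learning suffice.

**Limitations and Future Work.** The constants in Theorem 2 depend on $\epsilon$, and the theorem concerns the error over the whole time interval. The $T^2$ term is shown to be necessary for the geometric bound (4). We do not determine whether it is needed for a fixed accuracy when $T\gg\sqrt d$. Theorem 3 counts rounds of score learning, not the cost of the inner ODE, and it measures score error along the new trajectory. We have not tested the state-implicit iteration experimentally.

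## References

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*, 1972.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. A. Carrillo, K. Craig, and F. S. Patacchini. A blob method for diffusion. *Calc. Var. PDE*, 2019.

H. Chen, Y. Ren, L. Ying, and G. M. Rotskoff. Accelerating diffusion models with parallel sampling: inference at sub-linear time complexity. *NeurIPS*, 2024.

Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

L. Li, S. Hurault, and J. Solomon. Self-consistent velocity matching of probability flows. arXiv:2301.13737, 2023.

X. Li, V. C. Andrei, U. J. Mönich, F. Liu, and H. Boche. Computing capacity-cost functions for continuous channels in Wasserstein space. arXiv:2501.10670, 2025.

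M. Müller. Über das Fundamentaltheorem in der Theorie der gewöhnlichen Differentialgleichungen. *Math. Z.*, 1927.

S. S. Narayanan, G. G. Anil, K. Polisetty, D. Nagaraj, S. Shakkottai, and K. Shanmugam. Generative auto encoders via Picard iterated Wasserstein gradient flows. arXiv:2612.35692, 2026.

M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.

G. Reeves, J. Xu, and I. Zadik. All-or-nothing phenomena: from single-letter to high dimensions. *IEEE CAMSAP*, 2019.

A. Shih, S. Belkhale, S. Ermon, D. Sadigh, and N. Anari. Parallel sampling of diffusion models. *NeurIPS*, 2023.

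A.-S. Sznitman. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*, Springer, 1991.

J.-P. Tillich and G. Zémor. The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel. *IEEE Trans. Inf. Theory*, 2004.

H. Zhou and M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. arXiv:2412.07435, 2024.

## A Auxiliary Results

**Notation.** Let $m_X=-\nabla\log\rho_X$. Tweedie's formula gives $m_X(y)=\mathbb E[Z\mid X+Z=y]$. Put

$$A_X(u)=\sup_{|v|=1}\mathbb E\big[\langle v,m_X(u+Z)\rangle^2\big]^{1/2}.$$

**Lemma A.1.** *For $X\in L^2$ we have $g_X(u)=\mathbb E\,m_X(u+Z)$, $\nabla^2\Lambda_X\preceq I$, and*

$$\max\{|g_X(u)|,\|\nabla g_X(u)\|_{\rm op}\}\le A_X(u)\le\sqrt d+|u|+\|X\|_2 .$$

*The map $(u,X)\mapsto g_X(u)$ is continuous on $\mathbb R^d\times L^2$.*

*Proof.* Let $\psi=-\log\rho_X-\frac d2\log2\pi$. Then $\psi\ge0$, and Jensen's inequality gives $\psi(y)\le\frac12\mathbb E|y-X|^2$. Also $\nabla^2\psi(y)=I-\mathrm{Cov}(X\mid X+Z=y)\preceq I$, and this bound passes to $\Lambda_X$. Hence $0\le\psi(y-\nabla\psi(y))\le\psi(y)-\frac12|\nabla\psi(y)|^2$, so

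$$|m_X(y)|^2\le\mathbb E|y-X|^2. \tag{9}$$

This bounds $A_X$. It also justifies the formulas $g_X(u)=\mathbb E\,m_X(u+Z)$ and $\nabla g_X(u)=\mathbb E[m_X(u+Z)Z^\top]$. Testing these against unit vectors and applying Cauchy–Schwarz bounds both by $A_X(u)$.

If $X_j\to X$ in $L^2$, then $\rho_{X_j}$ and $\nabla\rho_{X_j}$ converge uniformly, so $m_{X_j}\to m_X$ locally uniformly. Continuity follows from (9) and dominated convergence. □

**Lemma A.2.** *For $X\in L^2$ and $k\ge2$, we have $\|A_X(X)\|_k\le\|Z\|_k\le\sqrt{d+k-2}$. If $X$ is discrete and each of its values has probability at least $1/N$, then $A_X(X)\le2\sqrt{\log2N}$.*

*Proof.* Two applications of conditional Jensen give $\|A_X(X)\|_k\le\|m_X(X+Z)\|_k\le\|Z\|_k$. Moreover,

$$\mathbb E|Z|^k=(d+k-2)\,\mathbb E|Z|^{k-2}\le(d+k-2)\|Z\|_k^{k-2}.$$

For the second claim, let $u$ be a value of $X$. The density of $u+Z$ is at most $N\rho_X$. So for $|v|=1$,

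$$\mathbb E\,e^{\langle v,m_X(u+Z)\rangle^2/4}\le N\,\mathbb E\,e^{\langle v,m_X(X+Z)\rangle^2/4}\le N\,\mathbb E\,e^{\langle v,Z\rangle^2/4}=\sqrt2N .$$

Now apply Jensen's inequality to the left side. □

**Lemma A.3.** *Let $X,X'\in L^2$ and $h=\|X-X'\|_2$, and put $\Xi(X,X')=\Lambda_{X'}(X)-\Lambda_X(X)$. Then*

$$0\le\mathbb E\,\Xi(X,X')\le h^2/2,\qquad\mathbb E|\Xi(X,X')|\le h+h^2/2 .$$

*Proof.* We have $\Xi(X,X')=\mathbb E_Z\log(\rho_X/\rho_{X'})(X+Z)$, whose mean is $D_{\rm KL}(\rho_X\|\rho_{X'})$. By joint convexity of relative entropy, this is at most $\mathbb E\,D_{\rm KL}(\mathcal N(X,I)\|\mathcal N(X',I))=h^2/2$. By Pinsker's inequality, the negative part of $\Xi$ has mean at most

$$\int\rho_X\big(\log(\rho_{X'}/\rho_X)\big)_+\le\int(\rho_{X'}-\rho_X)_+\le h/2 .$$

The second bound follows from $|\Xi|=\Xi+2\Xi_-$. □

We also use four published facts.

**(F1)** *Efron–Stein inequality (Boucheron et al., 2013).* Let $F$ be a square-integrable vector-valued function of independent variables. If $F_j$ does not depend on the $j$-th variable, then $\mathbb E|F-\mathbb EF|^2\le\sum_j\mathbb E|F-F_j|^2$.

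**(F2)** *Gaussian $L^1$ Poincaré inequality (Pisier, 1986).* For smooth Lipschitz $f:\mathbb R^d\to\mathbb R$, we have $\mathbb E|f(Z)-\mathbb Ef(Z)|\le2\,\mathbb E|\nabla f(Z)|$.

**(F3)** *Derivative of the MMSE (Payaró & Palomar, 2009).* For bounded $\zeta$ and $Y=\lambda\zeta+Z$,

$$\frac d{d\lambda}\mathbb E|\zeta-\mathbb E[\zeta\mid Y]|^2=-2\lambda\,\mathbb E\operatorname{tr}\big[\mathrm{Cov}(\zeta\mid Y)^2\big].$$

**(F4)** *Spherical caps (Ball, 1997).* If $C,C'$ are independent and uniform on the sphere of radius $\sqrt d$, then $\mathbb P(|\langle C,C'\rangle|>\beta d)\le2e^{-\beta^2d/2}$ for $\beta\in(0,1)$.

## B Proof of Theorem 1

**Lemma B.1.** *Let $k,\ell\ge2$ be finite and $1/r=1/k+1/\ell$. For $X,X'\in L^2$,*

$$\|G(X)-G(X')\|_r\le\big(\sqrt{d+k}+\sqrt\ell\big)\|X-X'\|_\ell .$$

*If $X,X'$ are functions of one variable that is uniform on $N$ points, then $\|G(X)-G(X')\|_2\le L_N\|X-X'\|_2$, where $L_N=4\sqrt{\log2N}$.*

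*Proof.* First let $X,X'$ be bounded, so that differentiation under the Gaussian integrals is justified. Put $H=X'-X$ and $X_\theta=X+\theta H$. Differentiating the density gives

$$f_\theta(y):=\partial_\theta\log\rho_{X_\theta}(y)=\mathbb E[\langle H,Z\rangle\mid X_\theta+Z=y].$$

Since $g_X(u)=-\mathbb E[Z\log\rho_X(u+Z)]$, we obtain the interpolation formula of Narayanan et al. (2026):

$$\frac d{d\theta}G(X_\theta)=\nabla g_{X_\theta}(X_\theta)H-\mathbb E_Z[Zf_\theta(X_\theta+Z)].$$

The first term has Euclidean norm at most $A_{X_\theta}(X_\theta)|H|$. By Hölder's inequality and Lemma A.2, its $L^r$ norm is at most $\sqrt{d+k}\,\|H\|_\ell$.

Testing against unit vectors bounds the second term by $\mathbb E_Z[f_\theta(X_\theta+Z)^2]^{1/2}$. By conditional Jensen, its $L^\ell$ norm is at most $\|\langle H,Z\rangle\|_\ell\le\sqrt{\ell-1}\,\|H\|_\ell$. Since $r\le\ell$, integrating over $\theta\in[0,1]$ proves the first claim.

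In the $N$-point case, each value of $X_\theta$ has probability at least $1/N$. The two terms then have $L^2$ norms at most $2\sqrt{\log2N}\,\|H\|_2$ and $\|H\|_2$, whose sum is at most $L_N\|H\|_2$.

For unbounded $X,X'$, multiply both by $\mathbf 1\{|X|+|X'|\le j\}$. Let $j\to\infty$, using the continuity in Lemma A.1 and Fatou's lemma. □

*Proof of Theorem 1.* Fix $n$ and two trajectories $V,W$. Put $L=2\sqrt{d+2n}$ and $r_j=2n/j$, and define

$$D_j(s)=\Big\|\sup_{v\le s}|(\mathcal T^jV-\mathcal T^jW)_v|\Big\|_{r_j},\qquad1\le j\le n .$$

Lemmas A.1 and A.2 give $D_1(s)\le Ls$. For $j\ge2$, Lemma B.1 with $(r,k,\ell)=(r_j,2n,r_{j-1})$ and Minkowski's inequality give $D_j(s)\le L\int_0^sD_{j-1}(v)\,dv$. Since $r_n=2$,

$$\|\mathcal T^nV-\mathcal T^nW\|_*\le(L\tau)^n/n!. \tag{10}$$

The right side tends to zero and does not depend on $V,W$. Taking $V=U^0$ and $W=U^j$ shows that $(U^n)$ is Cauchy. Lemma B.1 with $k=\ell=2$ lets us pass to the limit in (3), so the limit $U$ is a fixed point of $\mathcal T$ and solves (2). Uniqueness and (6) follow from (10).

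If $n\ge4e\sqrt d\,\tau+32e^2\tau^2$, then $n^2\ge16e^2\tau^2(d+2n)$, that is, $n\ge2eL\tau$. Hence $(L\tau)^n/n!\le(eL\tau/n)^n\le2^{-n}$.

In the $N$-point case, all iterates and their limit are functions of $\xi$, and $|G|\le L_N/2$ along them. The same recursion then holds in $L^2$, with $L_N$ in place of $L$. □

## C Proof of Theorem 2

**Notation.** Put $\beta=\min(\kappa,1-\kappa)/5$. All constants in this appendix, and the meaning of "large", depend only on $\kappa$. For a bounded $\zeta\ne0$ and $Y=\lambda\zeta+Z$, let

$$M_\zeta(\lambda)=\mathbb E|\zeta-\mathbb E[\zeta\mid Y]|^2/\|\zeta\|_2^2\in[0,1].$$

This function is smooth, and it is non-increasing on $[0,\infty)$ by (F3). Tweedie's formula gives

$$G(\lambda\zeta)=\lambda\big(\zeta-\mathbb E[\,\mathbb E[\zeta\mid Y]\mid\zeta]\big). \tag{11}$$

So the orthogonal projection of $G(\lambda\zeta)$ onto the line $\mathbb R\zeta\subset L^2$ is $\lambda M_\zeta(\lambda)\zeta$.

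Call a non-increasing $C^1$ function $M:[0,\infty)\to[0,1]$ *$S$-steep* if

1. $\lambda M(\lambda)\le2$ for all $\lambda$;
2. $M(\beta/4)>\kappa+2\beta$;
3. $M'(\lambda)\le-S$ whenever $|M(\lambda)-\kappa|\le2\beta$.

**Proof Outline.** Lemma C.1 shows that a steep function makes the scalar iteration slow. Lemmas C.2 and C.3 construct two random vectors whose MMSE is steep and whose dynamics are scalar, exactly in the first case and approximately in the second.

**Lemma C.1.** *There is $c_1>0$ such that the following holds for large $S$. Let $M$ be $S$-steep, put $\gamma(\lambda)=\lambda M(\lambda)$, and choose $\lambda_0$ with $M(\lambda_0)=\kappa+\beta$. Define paths starting at $\lambda_0$ by*

$$\dot\lambda_s=-\kappa\lambda_s+\gamma(\lambda_s),\qquad\lambda^0_s\equiv\lambda_0,\qquad\dot\lambda^{n+1}_s=-\kappa\lambda^{n+1}_s+\gamma(\lambda^n_s).$$

*These paths stay in $[0,2/\kappa]$. If $\tau\ge1$ and $1\le n\le c_1S\tau$, then $\sup_{s\le\tau}|\lambda^n_s-\lambda_s|\ge c_1$.*

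*Proof.* By conditions 1 and 2, $\lambda_0$ exists and lies in $[\beta/4,2/\kappa]$. Since $0\le\gamma\le2$, all the paths stay in $[0,2/\kappa]$ and are 2-Lipschitz. Set

$$b=\beta^2/8,\qquad D=b/8,\qquad w=\beta/S,\qquad h=4w/b .$$

Then $e^{-\kappa D}\ge1/2$. Take $S$ large enough that $w\le b/4$, $h\le D$ and $w+4h\le bD/2$.

*Step 1: the errors alternate.* The path $\lambda_s$ increases toward the root of $M=\kappa$. So $M(\lambda_s)\in[\kappa,\kappa+\beta]$, and condition 3 gives $0\le\lambda_s-\lambda_0\le w$. For $|y|\le b$, condition 3 also gives

$$|M(\lambda_s+y)-M(\lambda_s)|\ge\beta\min(|y|/w,1).$$

Write $\gamma(\lambda_s+y)-\gamma(\lambda_s)=\lambda_s[M(\lambda_s+y)-M(\lambda_s)]+yM(\lambda_s+y)$. Since $\lambda_s\ge\beta/4$ and $M\le1$,

$$-\mathrm{sign}(y)\,[\gamma(\lambda_s+y)-\gamma(\lambda_s)]\ge2b\min(|y|/w,1)-|y|\ge b\min(|y|/w,1).$$

The signed errors $E_n(s)=(-1)^{n+1}(\lambda^n_s-\lambda_s)$ are 4-Lipschitz and vanish at $s=0$. By the last display,

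$$\dot E_{n+1}+\kappa E_{n+1}\ge b\min(E_n/w,1)\qquad\text{whenever }0\le E_n\le b. \tag{12}$$

*Step 2: the accurate interval grows slowly.* For $n\ge1$, let $t_n$ be the first time at which $E_n=2w$. We claim that

$$t_n\le nh,\qquad E_n\ge0\text{ on }[0,t_n],\qquad E_n\ge w\text{ on }[t_n,t_n+D]. \tag{13}$$

Since $E_0\in[0,w]$, (12) shows that $e^{\kappa s}E_1(s)$ is non-decreasing. For $s\le D$ we have $\lambda^1_s-\lambda_0=\beta\lambda_0\int_0^se^{-\kappa v}dv\ge bs$, so $E_1(s)\ge bs-w$. This proves (13) for $n=1$, and also gives $E_1(D)\ge bD/2$.

Assume (13) for $n$. On $[0,t_n+D]$ we have $0\le E_n\le2w+4D\le b$. By (12), $e^{\kappa s}E_{n+1}(s)$ is non-negative and non-decreasing on this interval, and

$$E_{n+1}(s)\ge b(s-t_n)/2\qquad\text{for }s\in[t_n,t_n+D]. \tag{14}$$

Hence $t_{n+1}\le t_n+h$. Now let $s\in[t_{n+1},t_{n+1}+D]$. If $s\le t_n+D$, monotonicity gives $E_{n+1}(s)\ge2we^{-\kappa D}\ge w$. Otherwise $s$ is within $h$ of $t_n+D$, and (14) gives $E_{n+1}(s)\ge bD/2-4h\ge w$. This proves (13) for $n+1$.

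By (14) and the base case, each $E_n$ with $n\ge1$ reaches $bD/2$ by time $(n-1)h+D$. This time is at most $\tau$ if $\tau\ge1$ and $n\le bS\tau/(8\beta)$. We may therefore take $c_1=bD/2$, which is less than $b/(8\beta)$. □

**Lemma C.2.** *Let $B$ be Bernoulli with mean $p$, where $p/(1-p)=e^{-R^2/2}$. Let $\zeta=R(B-p)v$ for a unit vector $v$. Then $G(\lambda\zeta)=\lambda M_\zeta(\lambda)\zeta$ for all $\lambda\ge0$. There is $c_2>0$ such that $M_\zeta$ is $c_2R$-steep for large $R$.*

*Proof.* By (11), $G(\lambda\zeta)$ is a mean-zero function of $B$ with values in $\mathbb Rv$. It is therefore a multiple of $\zeta$, and so equals its projection.

Given $B=1$, the posterior log-odds of the event $B=1$ equal $\Theta=R^2(\lambda^2-1)/2+\lambda R\langle v,Z\rangle$. Let $\mathsf L$ be an independent standard logistic variable, and let $\Phi$ be the normal distribution function. Since $\mathbb E(B-\mathbb E[B\mid Y])^2=\mathbb E[B(1-\mathbb E[B\mid Y])]$, we have for $\lambda>0$

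$$(1-p)M_\zeta(\lambda)=\mathbb E\frac1{1+e^\Theta}=\mathbb E\,\Phi\Big(\frac{\mathsf L}{\lambda R}-\frac R2\Big(\lambda-\frac1\lambda\Big)\Big).$$

As $R\to\infty$, the function $y\mapsto M_\zeta(1+y/R)$ and its derivative thus converge to $\Phi(-y)$ and its derivative, uniformly on compact sets. Choose $y_0$ with $\Phi(-y_0)<\beta$. For large $R$, monotonicity shows that $|M_\zeta(\lambda)-\kappa|\le2\beta$ forces $|\lambda-1|\le y_0/R$. Conditions 2 and 3 follow, with $c_2=\Phi'(y_0)/2$.

Condition 1 is immediate for $\lambda\le2$. For $\lambda\ge2$ and $R\ge4$, it follows from $M_\zeta(\lambda)\le2\,\mathbb Ee^{-\Theta/2}=2e^{R^2/4-\lambda^2R^2/8}\le2e^{-\lambda^2}$. □

**Lemma C.3.** *There is $c_3\in(0,1)$ such that the following holds for large $d$. There is a $\zeta$, uniform on $N\le e^d$ points of the sphere of radius $\sqrt d$, for which $M_\zeta$ is $c_3\sqrt d$-steep and*

$$\mathcal R(\lambda):=\|G(\lambda\zeta)-\lambda M_\zeta(\lambda)\zeta\|_2\le e^{-c_3d}\qquad\text{for all }\lambda\in[0,2/\kappa]. \tag{15}$$

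*Proof.* Let $N=\lceil e^{\beta^2d/8}\rceil$. Draw $C_1,\dots,C_N$ independently and uniformly from the sphere, and let $\zeta$ be uniform on these points. We write $\mathbb E_C$ for expectation over the code. All other expectations hold the code fixed. By (F4), with probability at least $1-4e^{-\beta^2d/4}$,

$$|\langle C_i,C_j\rangle|\le\beta d\qquad\text{for all }i\ne j. \tag{16}$$

Put $u_i=\lambda C_i$. Let $\pi_j(y)$ be the posterior probability of index $j$ given $Y=y$, and let $\bar u(y)=\sum_j\pi_j(y)u_j$. Define

$$K_{ij}=\mathbb E\,\pi_j(u_i+Z),\qquad G_i=g_{\lambda\zeta}(u_i)=u_i-\mathbb E\,\bar u(u_i+Z).$$

*Step 1: the off-diagonal entries of $K$ are small.* Since $K_{ij}=N\,\mathbb E[\pi_i(Y)\pi_j(Y)]$, the stochastic matrix $K$ is symmetric and positive semidefinite. Hence $\operatorname{tr}K^2\le\operatorname{tr}K$. A change of measure and Cauchy–Schwarz give

$$K_{ii}=\mathbb E\big[\pi_i(Z)e^{\langle u_i,Z\rangle-|u_i|^2/2}\big]\le e^{\lambda^2d/2}\,(\mathbb E\pi_i(Z))^{1/2}.$$

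As $\sum_i\pi_i=1$, we obtain

$$\frac1N\sum_{i,j}K_{ij}^2\le\frac1N\operatorname{tr}K\le\frac{e^{\lambda^2d/2}}{\sqrt N}\le e^{-\beta^2d/32}\qquad\text{for }\lambda\le\beta/4. \tag{17}$$

Next, $\pi_j\le\sqrt{\pi_j/\pi_i}$ implies $K_{ij}\le e^{-|u_i-u_j|^2/8}$. Under (16), this is at most $e^{-\beta^2d/128}$ for $i\ne j$ and $\lambda\ge\beta/4$. The rows of $K$ sum to one. So under (16), for every $\lambda\ge0$,

$$\frac1N\sum_{i\ne j}K_{ij}^2\le e^{-\beta^2d/128}.$$

Without (16), the left side is still at most one.

*Step 2: the field is almost radial.* Deleting a codeword $j\ne i$ changes $\bar u(y)$ by at most $2\lambda\sqrt d\,\pi_j(y)$. It therefore changes $G_i$ by at most $2\lambda\sqrt d\,K_{ij}$. By rotation invariance and exchangeability, $\mathbb E_C[G_i\mid C_i]=\bar\gamma(\lambda)C_i$ for a deterministic $\bar\gamma(\lambda)$ that does not depend on $i$.

The quantity $\mathcal R(\lambda)$ is the distance from $G(\lambda\zeta)$ to $\mathbb R\zeta$. Applying (F1) conditionally on $C_i$ gives

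$$\mathbb E_C\mathcal R(\lambda)^2\le\frac1N\sum_i\mathbb E_C|G_i-\bar\gamma(\lambda)C_i|^2\le4\lambda^2d\,\big(e^{-\beta^2d/128}+4e^{-\beta^2d/4}\big).$$

Put $\alpha=\beta^2/700$. For large $d$, the right side is at most $e^{-5\alpha d}$ on $[0,2/\kappa]$. Take a grid of spacing $e^{-\alpha d}$ in this interval. By Markov's inequality and a union bound, $\mathcal R\le e^{-\alpha d}$ on the whole grid with probability $1-O(e^{-2\alpha d})$. By Lemma B.1, $\mathcal R$ is Lipschitz with constant $L_N\sqrt d\le6d$. So for large $d$ there is a code satisfying both (16) and $\sup_{[0,2/\kappa]}\mathcal R\le e^{-\alpha d/2}$. Fix such a code and write $M=M_\zeta$.

*Step 3: conditions 1 and 2.* The estimators $0$ and $Y/\lambda$ give $M(\lambda)\le\min(1,\lambda^{-2})$, so $\lambda M(\lambda)\le1$. For $\lambda>0$, $M(\lambda)$ is the average over $i$ of

$$M_i:=\frac{\langle G_i,C_i\rangle}{\lambda d}=\sum_{j\ne i}K_{ij}\Big(1-\frac{\langle C_i,C_j\rangle}d\Big).$$

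By (16),

$$(1-\beta)(1-K_{ii})\le M_i\le(1+\beta)(1-K_{ii}). \tag{18}$$

With (17), this gives $M(\beta/4)\ge(1-\beta)(1-e^{-\beta^2d/32})>\kappa+2\beta$ for large $d$.

*Step 4: condition 3.* Suppose $|M(\lambda)-\kappa|\le2\beta$. By Step 3, $\lambda\in[\beta/4,2/\kappa]$. We have $N^{-1}\sum_i(M_i-M)^2\le\mathcal R^2/(\lambda^2d)$. So for large $d$, at least half of the indices satisfy $|M_i-M|\le\beta$. For such an index, $M_i\in[2\beta,1-2\beta]$, and (18) gives $K_{ii}\in[\beta,1-\beta]$.

Put $\Pi=\pi_i(u_i+Z)$ and $Q_i=\mathbb E[\Pi^4(1-\Pi)^4]$. Define

$$\chi(x)=140\int_0^xt^3(1-t)^3\,dt .$$

This function is convex on $[0,1/2]$ and satisfies $\chi(1-x)=1-\chi(x)$. Hence $|\chi(x)-x|\le\min(x,1-x)\le2x(1-x)$ on $[0,1]$. Also,

$$|\nabla\pi_i|=\pi_i|u_i-\bar u|\le2\lambda\sqrt d\,\pi_i(1-\pi_i).$$

By (F2), $\mathbb E|\chi(\Pi)-\mathbb E\chi(\Pi)|\le560\lambda\sqrt d\,Q_i$. For every $x\in[0,1]$ we have $\mathrm{Var}\,\Pi\le\mathbb E(\Pi-x)^2\le\mathbb E|\Pi-x|$. Taking $x=\mathbb E\chi(\Pi)$ yields

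$$\frac\beta2\le K_{ii}(1-K_{ii})=\mathbb E[\Pi(1-\Pi)]+\mathrm{Var}\,\Pi\le3Q_i^{1/4}+560\lambda\sqrt d\,Q_i .$$

Thus $Q_i\ge c'/\sqrt d$ for at least half of the indices, with a constant $c'>0$.

Finally, let $\bar C=\bar u/\lambda$. For every $i$ and every value of $Y$, we have $\mathrm{Cov}(\zeta\mid Y)\succeq\pi_i(C_i-\bar C)(C_i-\bar C)^\top$. By (16),

$$|C_i-\bar C|\ge\langle C_i-\bar C,C_i\rangle/\sqrt d\ge(1-\beta)(1-\pi_i)\sqrt d .$$

Hence $\operatorname{tr}[\mathrm{Cov}(\zeta\mid Y)^2]\ge(1-\beta)^4d^2\pi_i^4(1-\pi_i)^4$. Apply this bound with $i$ equal to the index of $\zeta$. Then (F3) gives

$$M'(\lambda)\le-2\lambda(1-\beta)^4d\cdot\frac1N\sum_iQ_i\le-\frac\beta4(1-\beta)^4c'\sqrt d .$$

The lemma follows for a sufficiently small $c_3$. □

*Proof of Theorem 2.* (a) Take $\zeta$ from Lemma C.3 and $\lambda_0$ from Lemma C.1, and set $\xi=\lambda_0\zeta$. Put $L=6\sqrt d\ge L_N$ and $F_n(s)=\|U^n_s-\lambda^n_s\zeta\|_2$. Then $F_0=0$, and Lemma B.1 with (15) gives

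$$F_{n+1}(s)\le\int_0^s\big(LF_n(v)+e^{-c_3d}\big)\,dv .$$

By induction, $F_n(s)\le e^{-c_3d}(e^{Ls}-1)/L$. Grönwall's inequality gives the same bound for $\|U_s-\lambda_s\zeta\|_2$. Both are at most one for $s\le\tau':=\min(\tau,c_3\sqrt d/6)$.

For large $d$ we have $\tau'\ge1$, and $\tau\le\sqrt d$ gives $\tau'\ge c_3\tau/6$. Let $1\le n\le c_1c_3^2\sqrt d\,\tau/6$. By Lemma C.1, there is $s\le\tau'$ with

$$\big|\,\|U^n_s\|_2-\|U_s\|_2\,\big|\ge c_1\sqrt d-2\ge c_1\sqrt d/2 .$$

The left side is at most the $W_2$ distance between the two laws.

(b) Take $\zeta$ from Lemma C.2 with $R=\sqrt n$, and set $\xi=\lambda_0\zeta$. Then $U^j_s=\lambda^j_s\zeta$ for all $j$, and $U_s=\lambda_s\zeta$. If $n\le(c_1c_2\tau)^2$, then $n\le c_1(c_2R)\tau$. So for large $n$, Lemma C.1 gives

$$\|U^n-U\|_*\ge c_1R\sqrt{p(1-p)}\ge\tfrac12c_1\sqrt n\,e^{-n/4}\ge2e^{-n/4}.$$

It remains to deduce the order of $n_*$. Theorem 1 gives the upper bound. Suppose $\sqrt d\,\tau+\tau^2$ is large. If $\tau\le\sqrt d$, then $d$ is large, and (a) contradicts the inequality in (4) at $n=\lfloor c\sqrt d\,\tau\rfloor$. If $\tau>\sqrt d$, then $\tau$ is large, and (b) contradicts it at $n=\lfloor c\tau^2\rfloor$. When $\sqrt d\,\tau+\tau^2$ is bounded, $n_*\ge1$ suffices. □

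## D Proof of Theorem 3

*Step 1: well-posedness.* Let $V^n$ be a trajectory. By Lemma A.1, the field $(s,u)\mapsto g_{V^n_s}(u)$ is continuous. The field and its Jacobian in $u$ are both bounded by $\sqrt d+|u|+\|V^n\|_*$. So the exact equation (5) has a unique pathwise solution, and $\|V^{n+1}\|_*<\infty$ by Grönwall's inequality.

*Step 2: a pathwise inequality.* We suppress the time variable and put $W=V^{n+1}-U$. Since $\nabla^2\Lambda_X\preceq I$ for every $X$,

$$\langle g_{V^n}(V^{n+1}),W\rangle\le\Lambda_{V^n}(V^{n+1})-\Lambda_{V^n}(U)+\tfrac12|W|^2,$$

$$-\langle g_U(U),W\rangle\le\Lambda_U(U)-\Lambda_U(V^{n+1})+\tfrac12|W|^2 .$$

In the notation of Lemma A.3, the right sides add up to $|W|^2+\Sigma$, where

$$\Sigma=\Xi(V^{n+1},V^n)-\Xi(V^{n+1},U)-\Xi(U,V^n).$$

Subtract (2) from (5), discard the term $-2\kappa|W|^2$, and use $2\langle\mathbf r,W\rangle\le|\mathbf r|^2+|W|^2$. For almost every $s$, this gives

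$$\frac d{ds}|W|^2\le3|W|^2+|\mathbf r^{n+1}|^2+2\Sigma. \tag{19}$$

*Step 3: proof of (7).* Let $\mathcal E_n(s)=\|V^n_s-U_s\|_2^2$. By Lemma A.3,

$$2\,\mathbb E\Sigma\le\|V^{n+1}_s-V^n_s\|_2^2\le2\mathcal E_{n+1}(s)+2\mathcal E_n(s).$$

Integrate (19), take expectations and apply Grönwall's inequality. Since $\mathcal E_{n+1}(0)=0$,

$$\mathcal E_{n+1}(s)\le e^{5s}\eta^2+2\int_0^se^{5(s-v)}\mathcal E_n(v)\,dv .$$

We claim that $\mathcal E_n(s)\le e^{14s}(4^{-n}\Delta^2+2\eta^2)$. This holds for $n=0$. If it holds for $n$, then

$$\mathcal E_{n+1}(s)\le e^{14s}\Big(\eta^2+\frac29\big(4^{-n}\Delta^2+2\eta^2\big)\Big)\le e^{14s}\big(4^{-n-1}\Delta^2+2\eta^2\big).$$

Taking square roots proves (7).

*Step 4: proof of (8).* By (7), the three pairs appearing in $\Sigma$ are at $L^2$ distances at most $2\Delta_n$, $\Delta_n$ and $\Delta_n$. Lemma A.3 gives $\mathbb E|\Sigma|\le4\Delta_n+3\Delta_n^2$. By (19),

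$$\mathbb E\sup_{s\le\tau}|W_s|^2\le\int_0^\tau\big(3\mathcal E_{n+1}+\|\mathbf r^{n+1}\|_2^2+2\,\mathbb E|\Sigma|\big)\,ds\le\tau(8\Delta_n+9\Delta_n^2)+\eta^2 .$$

*Step 5: the number of rounds.* Lemmas A.1 and A.2 give $\|G(X)\|_2\le\sqrt d$. Since $U=\mathcal TU$, we have $\|U_s-e^{-\kappa s}\xi\|_2\le s\sqrt d$. When $\eta=0$, the right side of (8) is at most $\delta^2$ as soon as

$$e^{7\tau}2^{-n}\tau\sqrt d\le\min\{1,\delta^2/(17\tau)\}.$$

This holds for $n\ge C(\tau+\log(d/\delta))$, with an absolute constant $C$. □

**Remark D.1 (a linear burn-in is necessary).** Let $\xi\ne0$ be deterministic and let $V^0\equiv\xi$. Then $g_{V^n_s}(u)=u-V^n_s$ and $U_s=e^{-\kappa s}\xi$. The errors $W^n=V^n-U$ of the exact iteration satisfy

$$W^0_s=(1-e^{-\kappa s})\xi,\qquad W^{n+1}_s=-\int_0^se^{(1-\kappa)(s-v)}W^n_v\,dv .$$

Each $(-1)^nW^n_s$ is a non-negative multiple of $\xi$, and concavity gives $|W^0_s|\ge\Delta s/\tau$. Hence $|W^n_\tau|\ge\Delta\tau^n/(n+1)!$, which is at least $\Delta$ for all $n\le\tau-1$.
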